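# Learning OOMs and Decision Diagrams in an Unknown Variable Order Is NP-Hard for Every Polynomial Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs), observable operator models (OOMs) and ordered binary decision diagrams (OBDDs) read their variables in a fixed order, and the standard algorithms that learn them are told this order. Approximating the best order within a constant factor is known to be NP-hard. This leaves open the question that matters for learning, where the hypothesis may be polynomially larger than the target and may make errors. We answer it negatively.

For every constant $C$, it is NP-hard to tell whether a distribution on $n$ bits is an $n$-state HMM in some order, or has total variation distance at least $1-n^{-C}$ from all models of dimension $n^C$, in all orders and on all trees. Likewise, unless NP = RP, OBDDs cannot be weakly learned by OBDDs in polynomial time, even with membership queries under the uniform distribution. For exact representation, quasi-polynomial reductions widen the gap to $n$ versus $2^{2^{(\log n)^{1-\delta}}}$.

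## 1 Introduction

Low-rank Hankel matrices underlie the learning algorithms for finite and weighted automata (Angluin, 1987; Beimel et al., 2000), for OBDDs (Gavaldà and Guijarro, 1995), for read-once oblivious algebraic branching programs, or ROABPs (Klivans and Shpilka, 2006), and for OOMs and HMMs (Jaeger, 2000; Hsu et al., 2012; Kakade et al., 2023). With suitable queries, each of these classes is learnable in polynomial time.

A Hankel matrix separates a past from a future, so these algorithms need an order of the variables. The columns of a table or the inputs of a circuit come with no such order, and the choice matters. A string made of $n/2$ pairs of equal random bits needs a constant number of states if partners are adjacent, and $2^{n/2}$ states if all first members come first. Given a target that is small in some order, can one efficiently learn a model of polynomial size in an order of one's own choosing?

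Earlier lower bounds concern models of nearly minimum size. Finding the best order for an OBDD is NP-hard (Bollig and Wegener, 1996), also within any constant factor (Sieling, 2002). Gavaldà and Guijarro (1995) showed that learning with respect to the best order would yield approximation algorithms for two NP-hard problems, but did not decide learnability. Nakamura (2000) learned OBDDs of width two without being given the order. For ROABPs, Bhargava et al. (2024) proved order finding NP-hard and began the study of its approximability. The strongest result we know of is due to Ramya and Shastri (2025), who exclude every constant factor unless P = NP. None of these bounds rules out a learner whose hypothesis is, say, quadratically larger than the target. For comparison, NP-hardness of learning with queries under the uniform distribution is known for DNF, but with a tight limit on the hypothesis size (Feldman, 2009).

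One step of our proof (Lemma 2.3) uses wildcards, as in the treatment of missing values by Liu (2018), following Thon (2017). There, the missingness pattern is recorded as an input to the process, and a missing value is a wildcard whose operator is the sum of the observable operators. Consequently, fixing the inputs and replacing observations by wildcards never increases the dimension of a model. We use this in the opposite direction. To rule out an order, it suffices to find one input pattern under which a few variables have a Hankel matrix of large rank. We design a missingness process that contains such a pattern for every order, unless the order encodes a nearly satisfying assignment of a formula.

For targets on $n$ bits with at most $n$ states, this gives

1. NP-hardness of obtaining even a weak approximation of dimension $n^C$, for every $C$;
2. the same for dimension $n^{(\log n)^{1-\delta}}$, under quasi-polynomial reductions;
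3. hardness of exact representation in dimension $2^{2^{(\log n)^{1-\delta}}}$, under quasi-polynomial reductions.

The bounds hold even if the learner receives a full description of the target and may arrange the variables on a tree.

Several ingredients are classical. The conflict graph is that of Feige et al. (1996). Recursive substitution was used to amplify gaps for min-max path and cut problems by Kasperski and Zieliński (2009). The count in Lemma 3.3 follows the rank argument of Ehrenfeucht and Haussler (1989). The correlation bound for the inner product is a form of Lindsey's lemma (see Chor and Goldreich, 1988).

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms have base 2. The sets of words over $\Lambda$ of length $t$ and of length less than $t$ are $\Lambda^t$ and $\Lambda^{<t}$. For a function or matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries. For distributions, $\mathrm{TV}(p,q)=1-\sum_z\min(p(z),q(z))$. The expectation $\mathbb E$ is over uniformly random bits. Quasi-polynomial means $2^{(\log n)^{O(1)}}$.

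## 2 Background

This section describes the models and the source of hardness.

### 2.1 OOMs, OBDDs, and tree models

**Definition 2.1 (OOM in a given order).** A function $q:\{0,1\}^n\to\mathbb R$ has a $d$-dimensional OOM in the order $\pi$ if
$$q(z)=\sigma\,\tau_{n,z_{\pi(n)}}\cdots\tau_{1,z_{\pi(1)}}\,\omega$$
for some $d\times d$ matrices $\tau_{j,a}$, a row vector $\sigma$ and a column vector $\omega$.

The operators may depend on the position, and $q$ may take negative values. An HMM with $d$ states and position-dependent parameters is a special case. So is an OBDD of width $d$, which is a layered deterministic automaton with at most $d$ states per layer and outputs $\pm1$. The same definition says that the polynomial $\sum_z q(z)\prod_j y_j^{z_j}$ has an ROABP of width $d$ in the order $\pi$.

**Definition 2.2 (Layout).** A *layout* $T$ is a tree whose leaves are the $n$ bits and whose inner nodes have degree three. Deleting an edge divides the bits into a *cut* $(X,X^c)$. The Hankel matrix $H_X(q)$ lists the values of $q$, with rows indexed by $\{0,1\}^X$ and columns by $\{0,1\}^{X^c}$. We write $\dim_T(q)$ for the largest rank of $H_X(q)$ over the cuts of $T$.

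An order gives a layout whose cuts are its prefixes and the single bits. The least dimension of an OOM in that order is the largest rank at a prefix (Nisan, 1991), and a single bit has rank at most two. A tree tensor network on $T$ with bond dimension $d$, and in particular a latent tree model with $d$ states, has $\dim_T\le d$. Lower bounds on $\dim_T$ therefore cover all these models.

We use the standard fact that, for any set of at least two leaves, some cut of $T$ has at least a third of that set on each side.

For a word $o\in\{0,1,\varnothing\}^n$, let $q(o)$ be the sum of $q$ over all ways of filling in the wildcards $\varnothing$. In an OOM this amounts to using $\tau_{j,\varnothing}=\tau_{j,0}+\tau_{j,1}$. A *wildcard query* to a distribution $p$ returns $p(o)$, so such queries provide all marginal and conditional probabilities.

**Lemma 2.3 (Wildcards).** *Let $A\subseteq X$ and $B\subseteq X^c$. Fix a symbol from $\{0,1,\varnothing\}$ at every position outside $A\cup B$. The resulting matrix of values of $q$, indexed by $\{0,1\}^A\times\{0,1\}^B$, has rank at most that of $H_X(q)$.*

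*Proof.* It is obtained from $H_X(q)$ by selecting and adding rows, and selecting and adding columns. ∎

### 2.2 Gap formulas and conflicts

**Proposition 2.4 (PCP theorem; Arora et al., 1998).** *There are a rational constant $\eta\in(0,1)$ and a polynomial-time reduction from SAT to formulas with three literals per clause, with the following property. Satisfiable instances give satisfiable formulas. Unsatisfiable instances give formulas in which no assignment satisfies more than a $1-\eta$ fraction of the clauses.*

We call the latter formulas *far from satisfiable*. Let $\varphi$ be an output of this reduction, with $k$ clauses. By repeating all clauses equally often, we may assume that $k$ exceeds any given constant.

A *question* is one of three copies of a clause, so there are $N=3k$ questions. A *label* is a question together with an *answer* in $[3]$, which names one literal of the clause. The set $\Lambda$ of labels has size $3N$. Two labels *conflict* if their questions differ and either

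- they name complementary literals, or
- they belong to copies of the same clause and have different answers.

**Lemma 2.5.** *If $\varphi$ is satisfiable, one label of each question can be declared* true *so that no two true labels conflict. If $\varphi$ is far from satisfiable, every conflict-free set has at most $(1-\eta)N$ labels.*

*Proof.* For the first claim, choose a satisfied literal in each clause and use it in all three copies.

For the second, consider the labels of a conflict-free set that belong to one clause. If two of them have different answers, they have the same question. Any further label differs in its answer from one of the two, so it has that question too. The labels thus share an answer or share a question, and there are at most three of them.

Now keep one label for each clause that occurs. No two of the named literals are complementary, so these clauses can be satisfied together. Hence at most $(1-\eta)k$ clauses occur. ∎

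## 3 A Process Whose Order Is Hard to Find

The construction consists of many paths, called wires. A cut that separates the ends of a wire must cross one of its edges, and we read that edge as a choice of labels. A random pattern makes a few mutually conflicting edges present and leaves the others missing. Each present edge forces its endpoints to hold equal strings. A cut that follows a satisfying assignment crosses at most two present edges. If the formula is far from satisfiable, some pattern places many present edges across a cut.

### 3.1 Nested missingness patterns

Fix an integer $h\ge1$ and put $K=2^h$. Let $t$ be the least integer with
$$(1-\eta/2)^t(6/\eta)^h\le1. \tag{1}$$
Thus $t=O(h)$.

**Definition 3.1 (Pattern).** A *pattern* assigns a pair of labels $(\ell_e,\ell'_e)$ to each word $e\in\Lambda^{<t}$. The empty word is *present*. If $e\in\Lambda^{<t}$ is present, then $e\ell_e$ is present, and $e\ell'_e$ is also present if $\ell_e$ and $\ell'_e$ conflict. All other words are *missing*.

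The definition has the following consequence.

> **(P)** Two distinct present words of equal length have conflicting labels at the first position where they differ. In particular, their sequences of questions differ, and they cannot both consist of true labels.

**Definition 3.2 (Fan).** A *$0$-fan* in $\Lambda^r$ is a set consisting of one word. For $j\ge1$, there is no $j$-fan in $\Lambda^0$. For $j,r\ge1$, a *$j$-fan* in $\Lambda^r$ is either

- $\ell B$, where $\ell$ is a label and $B$ is a $j$-fan in $\Lambda^{r-1}$, or
- $\ell B\cup\ell'B'$, where $\ell,\ell'$ conflict and $B,B'$ are $(j-1)$-fans in $\Lambda^{r-1}$.

An $h$-fan in $\Lambda^t$ has $K$ words, which together have at most $tK$ proper prefixes. Prescribing the pattern at these prefixes makes the fan exactly the set of present words of length $t$. One uses the pair $(\ell,\ell')$ where the fan branches and $(\ell,\ell)$ where it does not.

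**Lemma 3.3.** *If $\varphi$ is far from satisfiable, every set of at least $N^t$ words in $\Lambda^t$ contains an $h$-fan.*

*Proof.* Let $\alpha(r,j)$ be the largest size of a subset of $\Lambda^r$ that contains no $j$-fan. Then $\alpha(r,0)=0$, and $\alpha(0,j)=1$ for $j\ge1$.

Let $r,j\ge1$, let $B\subseteq\Lambda^r$ contain no $j$-fan, and put $B_\ell=\{e:\ell e\in B\}$. No $B_\ell$ contains a $j$-fan. The labels $\ell$ for which $B_\ell$ contains a $(j-1)$-fan form a conflict-free set. By Lemma 2.5,
$$\alpha(r,j)\le(1-\eta)N\,\alpha(r-1,j)+3N\,\alpha(r-1,j-1).$$
Since $(1-\eta)+3\eta/6=1-\eta/2$, induction on $r$ gives
$$\alpha(r,j)<\big((1-\eta/2)N\big)^r(6/\eta)^j.$$
By (1), $\alpha(t,h)<N^t$. ∎

### 3.2 The reduction

A *selector* for a finite set $Z$ is a block of $\lceil\log|Z|\rceil$ bits with a fixed map onto $Z$. It has fewer than $2|Z|$ settings, so under uniform bits each element of $Z$ has probability at least $1/(2|Z|)$.

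---

**Algorithm 1.** Construction of the targets.

**Input:** the formula $\varphi$.

**Parameters:** $h\ge1$, a power of two $b\ge2$, and a number of copies $S$. Put $g=9K$.

1. *Wires.* Take a $g\times g$ grid of cells. In each cell, for each sequence of $t$ questions, create a path with $3^t$ edges, called a *wire*. From its *start* to its *end*, name its edges by the words of $\Lambda^t$ with these questions, in lexicographic order of the answers. All wires are vertex-disjoint.

2. *Guards.* The *row order* lists the cells row by row, and the wires within each cell lexicographically. The *column order* does the same column by column. Join all starts by a path in row order, and all ends by a path in column order. Split each of these paths into its odd and even edges. The four resulting matchings are the *guards*.

3. *Data bits.* Give each vertex $v$ the bits $(v,0),\dots,(v,b-1)$. An edge $uv$ stands for the $b$ pairs $\{(u,r),(v,r)\}$.

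4. *Ties.* For each $d\in[b-1]$, the *tie* $d$ consists of the pairs $\{(v,r),(v,r\oplus d)\}$ for all $v$ and $r$, where $\oplus$ is bitwise exclusive or.

5. *Selector bits.* A main selector chooses among the $J=g^2+b+3$ cells, guards and ties. Each cell also has a selector for $\Lambda\times\Lambda$ at every word of $\Lambda^{<t}$, and these define a pattern for the cell. The *active pairs* are those of the chosen guard or tie, or those of the present edges of the chosen cell.

6. *Copies.* Take $S$ disjoint copies of all these bits. Let $s$ denote all selector bits, $x$ all data bits, and $n$ their total number. Let $\mathcal M(s)$ be the set of active pairs in all copies.

**Output:**

- the distribution $p$ in which $s$ is uniform and, given $s$, the string $x$ is uniform subject to $x_i=x_j$ for all $\{i,j\}\in\mathcal M(s)$;
- the function $F(s,x)=\prod_{\{i,j\}\in\mathcal M(s)}(-1)^{x_ix_j}$.

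---

By (P), the present edges of a cell lie on different wires. Hence the pairs in $\mathcal M(s)$ are always disjoint.

For a word $e$ in a given cell, let $V_e$ be the set of endpoints of the edges whose names begin with $e$. Write $n_0=n/S$ for the number of bits in one copy, and put
$$m=4J(18N^2)^{2t}\,4^b,\qquad \theta=(2J)^{-1}(18N^2)^{-tK},\qquad \kappa=Kb/3.$$
For a constant $c\ge1$ that depends only on $\eta$,
$$n_0\le b\,k^{ch},\qquad m\le b\,4^b k^{ch},\qquad 1/\theta\le b\,k^{chK}. \tag{2}$$

**Lemma 3.4.** *In time polynomial in $n$, one can evaluate $F$, sample from $p$, answer wildcard queries to $p$, and construct an arithmetic circuit for*
$$G(\xi)=\sum_z p(z)\prod_j\xi_{j,z_j}.$$

*Proof.* Evaluation and sampling only require computing $\mathcal M(s)$.

We build $G$ from the generating polynomials of its parts. A uniform bit $j$ has polynomial $(\xi_{j,0}+\xi_{j,1})/2$. An active pair $\{i,j\}$ has polynomial $(\xi_{i,0}\xi_{j,0}+\xi_{i,1}\xi_{j,1})/2$.

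Let $I_e$ consist of the data bits of $V_e$ and the selectors at $e$ and its extensions. Let $G_e$ be the generating polynomial of these bits, given that the cell is chosen and $e$ is present. By (P), every present edge that touches $V_e$ then begins with $e$.

If $|e|=t$, then $G_e$ is a product of $b$ pair polynomials. Otherwise, $G_e$ is an average over the fewer than $18N^2$ settings of the selector at $e$. Each term is the product of the monomial of that setting, the polynomials of the one or two present children, and the uniform polynomials of the remaining bits of $I_e$. Two present children use disjoint bits.

Averaging over the main selector in the same way, and multiplying over the copies, gives a circuit of size polynomial in $n$. Substituting $(1,0)$, $(0,1)$ or $(1,1)$ for $(\xi_{j,0},\xi_{j,1})$ answers a wildcard query. All products are over disjoint sets of bits, so the numbers involved have polynomial length. ∎

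### 3.3 Analysis for satisfiable formulas

**Proposition 3.5.** *If $\varphi$ is satisfiable, there is an order in which $p$ is an HMM with at most $m$ states and $F$ has an OBDD of width at most $m$.*

*Proof.* Call a word *true* if all its labels are true. Each wire has exactly one true edge. We first treat a single copy.

*The order.* List the vertices in two passes. The first pass visits the wires in row order and lists each from its start up to the first endpoint of its true edge. The second pass visits the wires in column order and lists the remaining vertices of each, toward its end.

The main selector is read first. The data bits are then read vertex by vertex. The selector at a word $e$ is inserted directly before the first vertex of $V_e$, with shorter words first when several are inserted at the same place.

*Open words.* At any moment after the main selector, let $v$ be the vertex that holds the next unread data bit. Call a word $e$ of the chosen cell *open* if $v$ lies between the first and last vertex of $V_e$, inclusive. Every prefix of an open word is open.

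We claim that if an open word $e$ is not true, then the wire of $v$ lies in the chosen cell and its questions begin with those of $e$. Compare the answers of $e$ with the true answers to its questions. If they are lexicographically smaller, all of $V_e$ is listed in the first pass. If they are larger, all of $V_e$ is listed in the second pass. In either pass, the wires of the cell whose questions begin with those of $e$ are visited consecutively. Since $e$ is open, $v$ lies on one of them. This proves the claim.

By (P), at most two words of each length are both present and open: one that is true, and one whose questions follow the wire of $v$.

*The state.* The automaton stores

- the main selector;
- the selector bits read so far at present open words;
- the data bits already read whose active partners are unread.

The names of the stored words need not be recorded. Openness depends only on the position in the order and on the chosen cell, so the present open words can be recovered from the stored selectors, starting at the empty word.

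When the automaton reaches the selector at $e$, or a data bit of $V_e$, all proper prefixes of $e$ are open and their selectors have been read. It therefore knows whether $e$ is present. In particular, it knows the partner of every data bit it reads, and it can update the state.

If a cell is chosen, every half-read pair belongs to a present open edge, so there are at most $2b$ such pairs. If a guard is chosen, there are at most $b$. This is because the starts and the ends are listed along their paths, so the edges of one guard occupy disjoint intervals of the order. If a tie is chosen, all half-read pairs lie within $v$. The number of states is thus at most
$$2J\,(18N^2)^{2t}\,4^b=m/2.$$

*The models.* Read the copies one after another. To compute $F$, add one bit for the running sign. To generate $p$, emit each bit uniformly unless its partner has already been emitted, in which case copy the partner. Adding the last emitted bit to the state makes this generator an HMM. Both models have at most $m$ states per position. ∎

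### 3.4 Analysis for formulas far from satisfiable

A *test* of a copy is the set of pairs of one of its guards, of one of its ties, or of an $h$-fan of edges in one of its cells. Under uniform selectors, any given test is the set of active pairs of its copy with probability at least $\theta$.

**Definition 3.6 (Heavy layout).** A layout $T$ is *heavy* if, for every copy, some cut of $T$ separates at least $\kappa$ pairs of some test of that copy.

**Lemma 3.7.** *Whether a layout is heavy can be decided in time polynomial in $n$.*

*Proof.* Try all cuts and copies. Guards and ties are checked directly. In each cell, weight an edge by the number of its separated pairs. The largest weight of a $j$-fan below a word is then computed by dynamic programming along Definition 3.2. ∎

**Proposition 3.8.** *If $\varphi$ is far from satisfiable, every layout is heavy.*

*Proof.* Fix a layout and a copy. Choose a cut that has at least a third of the bits of this copy's start vertices on each side. Suppose that it separates fewer than $\kappa$ pairs of every test.

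*Most vertices lie almost entirely on one side.* Color each vertex by the side that holds the majority of its bits, choosing arbitrarily if they are evenly split. Let $d_v$ be the number of its bits on the other side, and put $D=\sum_v d_v$. Every pair of bits within a vertex belongs to exactly one tie. The $b-1$ ties therefore contain
$$\sum_v d_v(b-d_v)\ge Db/2$$
separated pairs in total, and one of them contains at least $D/2$. Hence $D<2\kappa$.

An edge $uv$ with differently colored endpoints has at least $b-d_u-d_v$ separated pairs. Any $K$ disjoint edges of this kind have at least $Kb-D>\kappa$ separated pairs. Consequently,
$$\text{no guard and no $h$-fan contains $K$ bichromatic edges.} \tag{3}$$

*Some cell has all its wires cut.* By (3), the path through the starts has fewer than $2K$ bichromatic edges. The starts of a grid row are consecutive on this path. So fewer than $2K$ rows contain starts of both colors, and these rows hold fewer than $2KgN^t$ starts.

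On the other hand, the number of starts of each color is at least
$$\frac{g^2N^t}{3}-\frac Db>3KgN^t-K\ge2KgN^t.$$
For each color there is therefore a row whose starts all have that color.

The path through the ends also has fewer than $2K<g$ bichromatic edges. So some column has all its ends in one color. Intersect this column with a row whose starts have the other color. In the resulting cell, every wire has differently colored ends.

*That cell contains a bichromatic fan.* Each of its $N^t$ wires has a bichromatic edge. By Lemma 3.3, these edges contain an $h$-fan, which contradicts (3). ∎

The next proposition makes no assumption on $\varphi$.

**Proposition 3.9.** *Let $T$ be heavy. Then $\dim_T(p)\ge2^\kappa$ and $\dim_T(F)\ge2^\kappa$. Moreover, let $\dim_T(q)\le\rho$ and put*
$$\Delta=e^{-\theta S/2}+\sqrt{\rho\,2^{-\kappa}}.$$
*Then*

*(a) $\|p-q\|_1\ge1-\Delta$;*

*(b) $\mathrm{TV}(p,q)\ge1-\Delta$ if $q$ is a probability distribution;*

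*(c) $|\mathbb E[Fq]|\le\Delta$ if $\mathbb E[q^2]\le1$.*

*Proof.* For each copy, fix a test and a cut as in Definition 3.6. Call $s$ *good* if it activates the fixed test in at least one copy. The copies have independent selectors, so $s$ fails to be good with probability at most $e^{-\theta S}$.

For a good $s$, choose $\lceil\kappa\rceil$ active pairs separated by one cut of $T$, and put $L=2^{\lceil\kappa\rceil}$. Fix $s$ and place wildcards on all data bits outside these pairs. This turns $p$ into the $L\times L$ matrix $p(s)I/L$, where $p(s)$ is the probability of $s$.

If we instead fix those other data bits to arbitrary values, $F$ becomes, up to sign, the Hadamard matrix $W$ with entries $(-1)^{\langle u,u'\rangle}$. Both matrices have rank $L$, so Lemma 2.3 gives the first claim.

For the remaining claims we may assume $\rho\le2^\kappa$, since otherwise $\Delta>1$. Let $Q$ be the matrix obtained from $q$ by the same wildcard substitution. By Lemma 2.3, it has rank at most $\rho$.

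(a) Let $\Pi$ be the orthogonal projection onto the kernel of $Q$. Its entries have absolute value at most one. By the triangle inequality,
$$\sum_x|p(s,x)-q(s,x)|\ \ge\ \Big\|\frac{p(s)}L I-Q\Big\|_1\ \ge\ \operatorname{tr}\Big[\Big(\frac{p(s)}L I-Q\Big)\Pi\Big]\ \ge\ p(s)\Big(1-\frac\rho L\Big).$$
Summing over good $s$ gives $\|p-q\|_1\ge1-e^{-\theta S}-\rho/L\ge1-\Delta$.

(b) Now $Q$ is nonnegative. Let $r_u$ be its row sums, which add up to the probability $q(s)$. Dividing each nonzero row by its sum gives a substochastic matrix of rank at most $\rho$. It has at most $\rho$ nonzero eigenvalues, each of modulus at most one. Its trace therefore satisfies $\sum_{u:r_u>0}Q_{uu}/r_u\le\rho$. By the Cauchy–Schwarz inequality,
$$\sum_x\min\big(p(s,x),q(s,x)\big)\le\sum_u\min\Big(\frac{p(s)}L,Q_{uu}\Big)\le\sum_u\sqrt{\frac{p(s)Q_{uu}}L}\le\sqrt{\frac\rho L}\,\sqrt{p(s)q(s)}.$$
Since $\sum_s\sqrt{p(s)q(s)}\le1$, the good $s$ contribute at most $\sqrt{\rho/L}$ to $1-\mathrm{TV}(p,q)$. The others contribute at most $e^{-\theta S}$.

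(c) Fix a good $s$ and values of the other data bits. The restriction $A$ of $q$ has rank at most $\rho$, so its nuclear norm is at most $\sqrt\rho\,\|A\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. The spectral norm of $W$ is $\sqrt L$. Hence
$$\frac{|\langle W,A\rangle|}{L^2}\le\sqrt{\frac\rho L}\cdot\frac{\|A\|_F}{L}.$$
The last factor is the root mean square of $q$ on this restriction. By Jensen's inequality, the good $s$ contribute at most $\sqrt{\rho/L}$ to $|\mathbb E[Fq]|$. By Cauchy–Schwarz, the others contribute at most $e^{-\theta S/2}$. ∎

### 3.5 The gap theorem

We now choose the parameters and obtain the main result. Call a layout $T$ *$\rho$-useless* if every $q$ with $\dim_T(q)\le\rho$ satisfies (a)–(c) of Proposition 3.9 with $1/\rho$ in place of $\Delta$. On such a layout, models of dimension $\rho$ are barely better than the zero function. A $\rho$-useless layout is also $\rho'$-useless for $\rho'\le\rho$.

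**Theorem 3.10.** *Fix $C\ge1$ and $\delta\in(0,1)$. There are three deterministic reductions from SAT to targets $p$ and $F$ on $n$ bits, accessible as in Lemma 3.4. In each reduction, a satisfiable instance gives targets that are, in some order, an HMM with at most $n$ states and an OBDD of width at most $n$. For an unsatisfiable instance, every layout $T$ has the following property, respectively:*

1. *$T$ is $n^C$-useless;*
2. *$T$ is $n^{(\log n)^{1-\delta}}$-useless;*
3. *$\dim_T(p)$ and $\dim_T(F)$ exceed $2^{2^{(\log n)^{1-\delta}}}$.*

*The first reduction takes polynomial time, and the other two take quasi-polynomial time. In each case, the property holds for every heavy layout, whether or not the instance is satisfiable.*

*Proof.* Apply Proposition 2.4 and Algorithm 1. By Propositions 3.5 and 3.8, it is enough to ensure $m\le n$ and to prove the properties for heavy layouts.

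For the first two reductions, let $b$ be the least power of two that is at least $\max(60,\,chK\log k)$, and let $S=2^{4b}$. By (2),
$$n_0\le2^{2b},\qquad m\le2^{4b}\le n\le2^{6b},\qquad \theta S\ge2^{2b}\ge Kb.$$
Take $\rho=2^{Kb/10}$. Then
$$\Delta\le2^{-Kb/2}+2^{-7Kb/60}\le2\cdot2^{-7Kb/60}\le1/\rho.$$
Since $\rho\ge n^{K/60}$, Proposition 3.9 shows that every heavy layout is $n^{K/60}$-useless.

For the first reduction, choose a constant $h$ with $K\ge60C$. Then $b=O(\log k)$, so $n$ is polynomial in $k$.

For the second, choose $h=\lceil(4/\delta)\log\log k\rceil$. Then $K=\Theta((\log k)^{4/\delta})$ and
$$\log n=O(hK\log k)=O(K^{1+\delta/2}).$$
Thus $n$ is quasi-polynomial in $k$, and $(\log n)^{1-\delta}\le K/60$ for large $k$.

For the third, choose $b=2$, $S=m$ and $h=\lceil(\log k)^{2/\delta}\rceil$. Then $m\le n$ and
$$\log n=O(h\log k)=O(h^{1+\delta/2}).$$
Again $n$ is quasi-polynomial in $k$, and $(\log n)^{1-\delta}\le h-1$ for large $k$. Since $\kappa>2^{h-1}$, the first claim of Proposition 3.9 completes the proof. ∎

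**Remark 3.11.** Including the position in the hidden state makes the HMM time-homogeneous, with $O(n^2)$ states. The hardness therefore does not come from position-dependent parameters.

## 4 Consequences for Learning

By a *model* we mean an explicitly listed OOM, HMM, OBDD or tree tensor network, in an order or on a layout chosen by the learner. Its dimension is at most the learner's running time.

**Corollary 4.1.** *Fix $a>0$ and $\delta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm performs any of the following tasks with probability at least $1/2$.*

1. *The target is a distribution $p$ on $n$ bits that is an $n$-state HMM in an unknown order. Given samples and wildcard queries, output a model $q$ with $\|p-q\|_1\le1-n^{-a}$, or a model that is a distribution with $\mathrm{TV}(p,q)\le1-n^{-a}$.*

2. *The target is an OBDD of width $n$ on $n$ bits in an unknown order. Given membership queries, output a $\pm1$-valued model that agrees with it on at least a $1/2+n^{-a}$ fraction of all inputs.*

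3. *The target is an $n$-variate multilinear polynomial over $\mathbb Q$ with an ROABP of width $n$ in an unknown order. Given an arithmetic circuit for it, output an order in which its width is at most $n^a$.*

*Unless NP has randomized quasi-polynomial-time algorithms, quasi-polynomial time does not suffice for tasks 1 and 2 with models of dimension at most $n^{(\log n)^{1-\delta}}$. Under the same assumption, it does not suffice for task 3 with the width bound relaxed to $2^{2^{(\log n)^{1-\delta}}}$, or for producing an exact model of any of these targets.*

*Proof.* Suppose a polynomial-time algorithm exists. Apply the first reduction of Theorem 3.10, with $C$ large enough that $n^C$ exceeds both $n^a$ and the running time. This is possible because the exponent in Lemma 3.4 does not depend on $C$.

Run the algorithm up to its time bound, supplying its samples and queries by Lemma 3.4. For task 3, use the circuit for $G$ with $(\xi_{j,0},\xi_{j,1})=(1,y_j)$. Accept if the output has a layout that is not heavy. Lemma 3.7 decides this in polynomial time.

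If the instance is unsatisfiable, every layout is heavy, and we never accept. If it is satisfiable, the target meets the promise, so the algorithm succeeds with probability at least $1/2$. A successful output shows that its layout is not $n^C$-useless. In task 3, take $q=p$ to see this. By the last sentence of Theorem 3.10, the layout is not heavy, and we accept. Hence SAT is in RP.

The quasi-polynomial statements follow in the same way from the second and third reductions. ∎

The proof inspects only the layout that the learner returns. It is therefore already hard to find an order or a tree on which a useful model exists, before any parameters are fitted.

**Remark 4.2.** Equivalence queries can be simulated by random examples (Angluin, 1987). Task 2 thus also rules out polynomial-time exact learning of OBDDs with respect to the best order, from membership queries and equivalence queries with OBDD hypotheses, unless NP = RP. This is the setting of Gavaldà and Guijarro (1995). The obstacle in task 2 is computational: the target has a description of $O(n^2\log n)$ bits, so polynomially many examples suffice for an unbounded learner.

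## 5 Conclusion

We showed that, unless NP = RP, HMMs, OOMs, OBDDs and ROABPs cannot be learned in polynomial time by models of the same kind when the variable order is unknown. This remains true if the hypothesis is larger by any polynomial factor and may use a tree. For distributions and Boolean functions it remains true if only a weak approximation is required. The proof treats a missingness pattern as an input and uses wildcards to expose the rank that a rare pattern forces across a cut.

The theorem concerns targets whose number of states grows with $n$, and hypotheses that have low rank along some layout. It says nothing about hypotheses that are arbitrary circuits. Two quantitative questions remain. For approximate learning, our bound leaves room for an algorithm with running time and dimension $n^{O(\log n)}$. For exact representation, we do not know whether the gap can be raised to $2^{n^{\Omega(1)}}$ under polynomial-time reductions.
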